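# When Is Separable Nonconvex Optimization Local? A Characterization for Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the bounded-degree networks on which a nonconvex problem, such as a penalized model predictive control problem, can be solved to a given accuracy at *every* agent in a communication time that does not grow with the network. The local sets are compact, their diameters and the strengths of the pairwise couplings are uniformly bounded, the graph is known offline, and messages and local computation are unrestricted. We call a class of networks localizable if it admits an always correct randomized algorithm whose decision time at each agent has a tail bound independent of the network. For smooth couplings, a class is localizable if and only if it excludes deep binary trees with boundedly subdivided edges. For Lipschitz couplings, such as exact penalties, we ask for an output close to an approximate stationary point, and the criterion becomes subexponential growth. In finite asymptotic dimension our algorithm is deterministic and the bounds hold in the worst case. On every planar network its number of rounds is optimal up to constant factors in the rounds and the tolerances. No second-order condition is needed.**

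## I. Introduction

Distributed model predictive control (MPC) is attractive for a large network only if a subsystem does not have to wait longer when distant subsystems are added. The accuracy must also hold for each subsystem, since a small average residual does not help the one whose input is wrong. For nonlinear dynamics the underlying problem is nonconvex, and it is not clear when these two requirements are compatible.

Tran Dinh, Necoara and Diehl [20] formulate this problem as a separable program, penalize the dynamics, and combine sequential convex programming (SCP) with dual decomposition. Their two-level algorithm stops when the step of every subsystem is small. Their analysis bounds the sum of the squared steps by a multiple of the initial optimality gap, which in general grows with the number $M$ of subsystems. Yet all their test problems, which are densely coupled, take eleven outer iterations. Stomberg et al. [19] likewise observe size-independent iteration counts on sparse power networks, with the KKT residual measured in the maximum norm. We ask on which networks size independence can be guaranteed by any method.

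One existing explanation is exponential decay of sensitivity [18], which also underlies overlapping Schwarz methods [14]. It applies near a solution that satisfies second-order sufficiency and a constraint qualification, with uniform constants. Recent message-passing decompositions [9] need no such solution and have sublinear convergence guarantees on nonconvex problems.

The closest result comes from distributed computing. Balliu et al. [1] solve all local potential problems with finitely many labels on bounded-degree graphs in $O(\log^6M)$ randomized rounds. They optimize over successive clusterings and protect earlier phases by demanding larger gains in later ones. For finitely many labels and polynomial growth, speed-up arguments as in [7] reduce such bounds further. Conley and Tamuz [8] construct Borel locally optimal cuts under subexponential growth, without a time bound. These works do not identify the networks on which the time can be independent of $M$.

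*Contribution:* We identify these networks, for bounded degree and in the model of Section III-A.

- We introduce a graph parameter, the *influence radius*, which bounds the number of rounds from below on every network (Theorem 2). An $\ell_1$-proximal scheme matches this bound on every network that excludes a fixed minor, up to constant factors in the rounds and the tolerances (Corollary 1).
- We characterize the localizable classes (Theorem 3). The criterion is the absence of deep binary trees for smooth couplings, and subexponential growth for Lipschitz couplings. The algorithm is randomized in general and deterministic in finite asymptotic dimension.
- For the penalized control problem of [20] with uniformly bounded data, the first criterion applies when the coupling constraints have a tolerance, and the second when they are exact (Theorem 4).

The point that the scheme computes or approximates is also nearly optimal for every coalition of agents. The price is that nonconvex problems on clusters are solved globally. The scheme combines the protection idea of [1] with the perturbations of Ekeland [10] and Borwein and Preiss [5]. Asymptotic dimension has been used for distributed approximation in, e.g., [4].

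*Paper outline:* Section II states the control problem. Section III gives the scheme and the lower bound. Section IV proves the characterizations, and Section V works out examples.

## II. Motivation: accuracy at every subsystem of a nonlinear network

Throughout, $G=(V,E)$ is a finite connected graph with $M$ vertices and degrees at most $\Delta$, where $\Delta\ge2$ is fixed. We write $i\sim j$ for adjacency and $B(v,r)$ for the ball of radius $r$ about $v$. Distances and diameters of vertex sets are measured in $G$.

Let $z_i\in Z_i$ collect the predicted states and inputs of subsystem $i$, and let $w_{ij}=C_{ij}z_j$ be the signal it receives from a neighbor $j$. Its dynamics read $F_i(z_i,w_i)=0$, where $w_i=(w_{ij})_{j\sim i}$ and $F_i$ depends on the measured state $\zeta_i$. With a cost $g_i$ and a penalty $h_i$, put $\phi_i=g_i+h_i\circ F_i$. The penalized problem of [20], written with one auxiliary variable per neighbor, is

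$$
\phi^*=\min\Big\{\sum_{i\in V}\phi_i(z_i,w_i)\ :\ z_i\in Z_i,\ \ w_{ij}=C_{ij}z_j\ \ (j\sim i)\Big\}.\tag{1}
$$

**Assumption 1:** Each $Z_i$ is a nonempty compact convex subset of the unit ball, and $\|C_{ij}\|\le1$. Each $\phi_i$ is locally Lipschitz. For a fixed $L\ge1$, it is $L$-Lipschitz in each $w_{ij}$ on the set where $z_i\in Z_i$ and all $\|w_{ij}\|\le2$.

Let $\partial$ denote the limiting subdifferential and $\mathcal N$ the normal cone. We call $(z,w)$, with $z_i\in Z_i$, an *$(\varepsilon,\tau)$-KKT point* if there are multipliers $\lambda_{ij}$ such that, for every $i$ and every $j\sim i$,

$$
\operatorname{dist}\Big(0,\ \partial\phi_i(z_i,w_i)+\Big(\mathcal N_{Z_i}(z_i)-\sum_{l\sim i}C_{li}^T\lambda_{li}\Big)\times\{(\lambda_{il})_{l\sim i}\}\Big)\le\varepsilon,\qquad \|w_{ij}-C_{ij}z_j\|\le\tau.\tag{2}
$$

In MPC the graph is fixed, while the data change at every sampling instant. We therefore allow any offline preparation that depends on the graph, and count only online communication.

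## III. An $\ell_1$-proximal approach for separable nonconvex optimization

We study the problem

$$
\min_{x\in X}\ \Phi(x):=\sum_{i\in V}f_i(x_i)+\sum_{\{i,j\}\in E}\psi_{ij}(x_i,x_j),\qquad X=\prod_{i\in V}X_i,\tag{P}
$$

to which (1) is reduced in Section IV-B. Fix $\kappa\in[1,\infty]$ and put

$$
\omega(p,q)=\min\{\kappa pq,\ p,\ q\},
$$

where the first entry is omitted if $\kappa=\infty$.

**Assumption 2:** Each $X_i$ is a nonempty compact Euclidean set of diameter at most $1$, and $f_i:X_i\to\mathbb R$ is lower semicontinuous. Each $\psi_{ij}$ is continuous, and for all $x,y\in X$,

$$
|\psi_{ij}(x_i,x_j)-\psi_{ij}(y_i,x_j)-\psi_{ij}(x_i,y_j)+\psi_{ij}(y_i,y_j)|\le\omega(\|x_i-y_i\|,\|x_j-y_j\|).\tag{3}
$$

After scaling, the *smooth case* $\kappa<\infty$ covers couplings with uniformly Lipschitz gradients. The *Lipschitz case* $\kappa=\infty$ covers uniformly Lipschitz couplings. No set or function is assumed convex.

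### A. Optimality conditions and communication model

Write $\|x\|_1=\sum_i\|x_i\|$, and let $\delta_X$ be the indicator function of $X$.

**Definition 1:** A point $x\in X$ is *$\varepsilon$-stationary* if some $\xi\in\partial(\Phi+\delta_X)(x)$ has $\|\xi_i\|\le\varepsilon$ for all $i$. It is *$\varepsilon$-optimal* if

$$
\Phi(y)\ge\Phi(x)-\varepsilon\|y-x\|_1\qquad\forall y\in X.\tag{4}
$$

A point $\bar x$ is an *$(\varepsilon,\sigma)$-solution* if there is an $\varepsilon$-stationary $x$ with $\|\bar x_i-x_i\|\le\sigma$ for all $i$.

By Fermat's rule and the sum rule [15, Chapter 10], an $\varepsilon$-optimal point is $\varepsilon$-stationary. By (4), no set $S$ of agents can lower its cost by more than $\varepsilon|S|$. In particular, $\Phi(x)\le\min_X\Phi+\varepsilon M$.

We use the supported model of distributed computing [17]. All agents know $G$, the constants, and a random seed independent of the data. Agent $i$ also knows $X_i$, $f_i$ and its couplings $\psi_{ij}$. In each round, neighbors exchange messages. Messages and local computation are unrestricted. At some round $t_i$, agent $i$ irrevocably *decides* its output $\bar x_i$, after which it may still assist the others. An algorithm is *correct* if, on every instance and with probability one, all agents decide and $\bar x$ is an $(\varepsilon,\sigma)$-solution.

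**Definition 2:** A class $\mathcal G$ of networks is *localizable* if for all admissible tolerances there are correct algorithms on its members such that

$$
\lim_{R\to\infty}\ \sup\ \mathbb P(t_i>R)=0.
$$

The supremum runs over $G\in\mathcal G$, all instances on $G$ and all agents $i$. The admissible tolerances are $\varepsilon>0$, $\sigma=0$ in the smooth case, and $\varepsilon,\sigma>0$ in the Lipschitz case.

*Remark 1:* Descent steps do not achieve this even on paths. Take $X_i=[0,1]$ and

$$
\Phi(x)=-\tfrac12x_1+\tfrac12\sum_{i\ge2}x_i-\sum_{i<M}x_ix_{i+1}.
$$

For $\varepsilon<1/2$, induction on $i$ shows that the only $\varepsilon$-stationary point is $(1,\dots,1)$. The SCP step that linearizes $\Phi$ is a projected gradient step. Started at $0$, it enlarges the support by at most one agent per iteration, so it needs at least $M$ iterations.

### B. Decomposition scheme

For $a\in[0,1]^V$ and $T\subseteq V$, put

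$$
a(T)=\sum_{i\in T}a_i,\qquad \operatorname{cut}_a(T)=\sum_{i\in T}\ \sum_{j\notin T,\ j\sim i}\omega(a_i,a_j).
$$

**Definition 3:** Let $\eta>0$. A vector $a\in[0,1]^V$ is an *$\eta$-profile on* $U\subseteq V$ if

$$
\eta\,a(T)\le\operatorname{cut}_a(T)\qquad\forall T\subseteq U.\tag{5}
$$

The *influence radius* $\varrho_G(\eta,\sigma)$ is the least integer $r\ge0$ such that, for every $v$, every $\eta$-profile on $B(v,r)$ has $a_v\le\sigma$.

The radius is finite, since (5) with $T=V$ gives $a=0$. It is nonincreasing in $\eta$ and does not depend on the instance.

The scheme uses a *schedule* $W_1,W_2,\ldots\subseteq V$ chosen offline. The components of the induced graph $G[W_k]$ are called clusters, and $R_k$ is an upper bound on their diameters.

**ALGORITHM 1:** (*$\ell_1$-proximal decomposition*)

**Initialization:** Put $\beta_k=2\varepsilon3^{-k}$ and fix $r_k\ge\varrho_G(\varepsilon3^{-k},\sigma)$. Each agent chooses $x_i^0\in X_i$ and sends it to its neighbors.

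**Iteration:** For $k=1,2,\ldots$:

*Step 1.* Compute a global minimizer $x^k$ of

$$
P_k(x):=\Phi(x)+\sum_{l=1}^{k-1}\beta_l\|x-x^l\|_1
$$

over all $x\in X$ with $x_i=x_i^0$ for $i\notin W_k$.

*Step 2.* Every undecided agent $v$ with $B(v,r_k)\subseteq W_k$ decides $\bar x_v=x_v^k$.

**End.**

Step 1 splits into one problem per cluster. The members of a cluster collect its data in $R_k$ rounds and select the lexicographically first minimizer. Stage $k$ thus ends by round $1+R_1+\dots+R_k$. No global test is performed.

The following estimate compares the cluster solutions with a point that no agent computes.

**Lemma 1:** Let $x^*$ minimize $P_{n+1}$ over all of $X$. For each $1\le k\le n$, the vector $a_i=\|x_i^k-x_i^*\|$ is an $\varepsilon3^{-k}$-profile on $W_k$.

*Proof:* Fix $T\subseteq W_k$ and exchange the two points on $T$. That is, let $y$ equal $x^*$ on $T$ and $x^k$ elsewhere, and let $y^*$ equal $x^k$ on $T$ and $x^*$ elsewhere. Since $y$ is feasible at stage $k$,

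$$
P_k(y)-P_k(x^k)\ge0.
$$

Passing from $x^*$ to $y^*$ lowers the $k$-th proximal term by exactly $\beta_ka(T)$ and raises the $l$-th by at most $\beta_la(T)$. Since $P_{n+1}(y^*)\ge P_{n+1}(x^*)$,

$$
P_k(y^*)-P_k(x^*)\ge\Big(\beta_k-\sum_{l>k}\beta_l\Big)a(T)\ge\varepsilon3^{-k}a(T).
$$

Add the two inequalities. On the left, all terms that depend on one block cancel, and so do the couplings with both ends in $T$ or both ends outside $T$. By (3), the remainder is at most $\operatorname{cut}_a(T)$. ∎

**Theorem 1:** Let Assumption 2 hold, and suppose that all agents have decided after $n$ stages. Then there is an $\varepsilon$-optimal point $x^*$ with $\|\bar x_i-x_i^*\|\le\sigma$ for all $i$. If $\sigma=0$, the output itself is $\varepsilon$-optimal.

*Proof:* Let $x^*$ minimize $P_{n+1}$ over $X$. Since $\sum_l\beta_l\le\varepsilon$, the function $P_{n+1}-\Phi$ is $\varepsilon$-Lipschitz for $\|\cdot\|_1$. Hence $x^*$ satisfies (4). If $v$ decides at stage $k$, then Lemma 1 gives an $\varepsilon3^{-k}$-profile on $B(v,r_k)$. By the choice of $r_k$, we get $\|x_v^k-x_v^*\|\le\sigma$. ∎

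### C. A matching lower bound

Every profile can be turned into a hard instance. The construction is a weighted form of the majority forcing used in [1].

**Theorem 2:** For every $G$, $\kappa$, $\varepsilon>0$ and $\sigma\ge0$, there are an instance satisfying Assumption 2 and an agent $v$ such that every correct algorithm has

$$
t_v\ge\varrho_G(3\varepsilon,2\sigma)
$$

with probability one. The instance has intervals $X_i$, linear $f_i$ and bilinear $\psi_{ij}$.

*Proof:* Let $r=\varrho_G(3\varepsilon,2\sigma)$, and assume $r\ge1$. There are $v$ and a $3\varepsilon$-profile $a$ on $B=B(v,r-1)$ with $a_v>2\sigma$.

Give each $i\in B$ the supply $3\varepsilon a_i$, give each edge the capacity $\omega(a_i,a_j)$, and treat $V\setminus B$ as the sink. By (5) and the max-flow min-cut theorem, the whole supply can be routed. After canceling cycles, the edges with positive flow $\pi_{ij}$ form an acyclic digraph. Outflow minus inflow equals $3\varepsilon a_i$ at every $i\in B$.

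Put $c_{ij}=c_{ji}=\pi_{ij}/(a_ia_j)$ on these edges and $c_{ij}=0$ on the others. Fix any $\zeta>\varepsilon+\Delta/2$. For $s\in\{-1,1\}$, define

$$
X_i=[-a_i/2,\ a_i/2],\qquad \Phi_s(x)=-s\zeta\sum_{i\notin B}x_i-\sum_{\{i,j\}\in E}c_{ij}x_ix_j.\tag{6}
$$

The capacities give $c_{ij}\le\kappa$, $c_{ij}a_i\le1$ and $c_{ij}a_j\le1$. Hence (3) holds.

Let $x$ be $\varepsilon$-stationary for $\Phi_s$. We claim that $x_i=sa_i/2$ for all $i$. This is trivial if $a_i=0$. Otherwise it follows from stationarity as soon as $-s\nabla_i\Phi_s(x)>\varepsilon$. For $i\notin B$, this quantity is at least $\zeta-\Delta/2>\varepsilon$. We treat the agents of $B$ in reverse topological order. If the claim holds at the heads of all arcs leaving $i$, then

$$
-s\nabla_i\Phi_s(x)=s\sum_{j\sim i}c_{ij}x_j\ge\frac{\text{outflow}-\text{inflow}}{2a_i}=\frac{3\varepsilon}{2}.
$$

This proves the claim.

Since $a_v>2\sigma$, no output of $v$ is correct for both signs. The two instances differ only at agents at distance at least $r$ from $v$. For a fixed seed, a decision before round $r$ is therefore the same in both, and is wrong in one of them. Such seeds have probability zero. ∎

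A class has *asymptotic dimension* at most $d$, with control function $\Gamma$, if the following holds for each of its graphs and each $r\ge1$. The vertices can be covered by $d+1$ families, each consisting of sets of diameter at most $\Gamma(r)$ at mutual distances greater than $r$.

Classes of polynomial growth have finite asymptotic dimension [3, Theorem 1.13]. For the graphs that exclude a fixed minor, and so for planar graphs, one can take $d=2$ and $\Gamma$ linear [13, Theorem 1.3].

**Corollary 1:** Let $G$ belong to a class of asymptotic dimension at most $d$, and put $r=\varrho_G(3^{-d-1}\varepsilon,\sigma)$. There is a deterministic schedule with which all agents decide within $d+1$ stages and

$$
1+(d+1)\big(\Gamma(2r+1)+2r\big)
$$

rounds. In particular, if $G$ excludes a fixed minor, the optimal worst-case number of rounds $R_G^*$ under Assumption 2 satisfies

$$
\varrho_G(3\varepsilon,2\sigma)\ \le\ R_G^*(\varepsilon,\sigma)\ \le\ C\big(1+\varrho_G(\varepsilon/27,\sigma)\big),
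$$

where $C$ depends only on the minor.

*Proof:* Take the cover at scale $2r+1$. Let $W_k$ be the $r$-neighborhood of the union of the $k$-th family, and let $r_k=r$ for $k\le d+1$. The neighborhoods of two sets of one family are disjoint and nonadjacent, so we can take $R_k=\Gamma(2r+1)+2r$. Every agent covered by the $k$-th family has decided by stage $k$. Now apply Theorems 1 and 2. ∎

## IV. Characterization of the localizable networks

### A. Two graph conditions

An *$(n,\ell)$-tree* is obtained from the complete rooted binary tree of depth $n$ by replacing each edge with a path of length at most $\ell$. The vertices of the original tree are called principal.

A class $\mathcal G$ is *tree-free* if for every $\ell$ there is an $n$ such that no member contains an $(n,\ell)$-tree as a subgraph. This is a uniform version, for finite graphs, of supramenability; see [6], [12]. The class has *subexponential growth* if $\operatorname{vol}(r)^{1/r}\to1$, where $\operatorname{vol}(r)$ is the largest size of a ball of radius $r$ in its members. Such a class is tree-free, because an $(n,\ell)$-tree forces $\operatorname{vol}(n\ell)\ge2^n$.

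Let $e(T,T')$ count the edges between disjoint sets $T$ and $T'$. An infinite bounded-degree graph has *positive Cheeger constant* if, for some $c>0$, at least $c|T|$ edges leave every finite set $T$. We use the theorem of Benjamini and Schramm [2] that every such graph contains a tree with positive Cheeger constant.

**Lemma 2:** Let $\mathcal G$ be tree-free and $\theta>0$. There is an integer $m(\theta)$ such that, for all $G\in\mathcal G$ and $v\in S\subseteq V$, some set $T\subseteq S\cap B(v,m(\theta))$ satisfies $e(T,S\setminus T)<\theta|T|$.

*Proof:* Otherwise there is a counterexample $(G_m,S_m,v_m)$ for every radius $m$. Since the degrees are bounded, a subsequence of the rooted graphs $(G_m[S_m],v_m)$ converges ball by ball to a connected graph $H$. At least $\theta|T|$ edges leave every finite set $T$ of $H$. So $H$ is infinite, and by [2] it contains a tree $H'$ with Cheeger constant $c>0$.

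Root $H'$, and call a vertex a fork if at least two of its children have infinitely many descendants. Start at any vertex with infinitely many descendants and descend through such vertices. If the first $p$ of them are not forks, they form, together with their finite side branches, a finite set left by at most two edges. Hence $p\le2/c$.

Passing from fork to fork yields $(n,\ell)$-trees for all $n$, with $\ell=\lfloor2/c\rfloor+1$. Each of them occurs in some $G_m$, a contradiction. ∎

**Lemma 3:** Let $\kappa<\infty$. Then $\sup_{G\in\mathcal G}\varrho_G(\eta,0)$ is finite for all $\eta>0$ if and only if $\mathcal G$ is tree-free.

*Proof:* Suppose that $\mathcal G$ is tree-free. Put $\theta=\eta^2/(\kappa(\Delta+\eta))$, and let $a$ be an $\eta$-profile on $B=B(v,m(\theta))$ with support $S$. For $i\in S\cap B$, inequality (5) with $T=\{i\}$ gives

$$
\eta\le\kappa\sum_{j\sim i}a_j.\tag{7}
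$$

For $T\subseteq S\cap B$, it also gives $\eta a(T)\le e(T,S\setminus T)$. Summing (7) over $T$, we obtain

$$
\eta|T|\le\kappa\big(\Delta a(T)+e(T,S\setminus T)\big)\le\kappa(\Delta/\eta+1)\,e(T,S\setminus T).
$$

So $e(T,S\setminus T)\ge\theta|T|$ for all such $T$, and Lemma 2 implies $v\notin S$. Thus $\varrho_G(\eta,0)\le m(\theta)$.

For the converse, consider a connected vertex set in an $(n,\ell)$-tree that contains no leaf and $b$ principal vertices. Exactly $b+1$ tree edges leave it downwards, and its size is at most $b+(2b+1)(\ell-1)\le2\ell(b+1)$. Summing over components and using $\omega(1,1)=1$, we find:

$$
\text{the 0–1 vector of an }(n,\ell)\text{-tree is a }\tfrac1{2\ell}\text{-profile on every set avoiding its leaves.}\tag{8}
$$

Suppose that for some $\ell$ such trees occur for all $n$. Given $r$, take $n>\operatorname{vol}(r)$, and let $v$ be the root. Some level has no principal vertex in $B(v,r)$. Truncating the tree at that level and applying (8) gives $\varrho_G(1/(2\ell),0)>r$. ∎

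**Lemma 4:** Let $\kappa=\infty$. If $\mathcal G$ has subexponential growth, then $\sup_{G\in\mathcal G}\varrho_G(\eta,\sigma)<\infty$ for all $\eta,\sigma>0$. Otherwise there is an $\eta\in(0,1)$ such that, for every $r$, some member has an $\eta$-profile on a ball $B(v,r)$ with $a_v=1$.

*Proof:* Let $a$ be an $\eta$-profile on $B(v,r)$, and put $s_t=a(B(v,t))$. Taking $T=B(v,t)$ gives $\eta s_t\le\Delta(s_{t+1}-s_t)$ for $t\le r$. Hence, for any value of $\kappa$,

$$
a_v\le a(B(v,1))\le(1+\eta/\Delta)^{-r}\,|B(v,r+1)|.\tag{9}
$$

This proves the first statement.

Suppose that the growth is not subexponential. Then there is a $\lambda\in(0,1)$ for which $\lambda^n|S|$ is unbounded, where $S$ ranges over the spheres of the members of $\mathcal G$ and $n$ is the radius of $S$. Fix such a sphere, with center $o$.

For each $w\in S$, choose a shortest path $o=i_0,\dots,i_n=w$. Let $b^w$ equal $\lambda^{n-t}$ at $i_t$ and vanish off the path. Let $T\subseteq B(o,n-1)$. A maximal run of path vertices in $T$ that ends at $i_t$ has mass at most $\lambda^{n-t}/(1-\lambda)$, and the edge $\{i_t,i_{t+1}\}$ contributes $\lambda^{n-t}$ to the cut. So $b^w$ satisfies (5) on $B(o,n-1)$ with $\eta=1-\lambda$.

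Put $b=\sum_wb^w$, and let $v$ maximize $b$. The function $\min\{p,q\}$ is superadditive and homogeneous. Therefore $a=b/b_v$ is an $\eta$-profile on $B(o,n-1)$ with $a_v=1$. With $j=n-\operatorname{dist}(o,v)$, we have

$$
\lambda^n|S|=b_o\le b_v\le\operatorname{vol}(j).
$$

Hence $j$ can be made arbitrarily large. Finally, $B(v,j-1)\subseteq B(o,n-1)$. ∎

It remains to find a schedule without assuming finite dimension. The next lemma is a form of the implication from uniform local amenability to property A, due to Elek [11]; see also [16]. We include a proof.

**Lemma 5:** Let $\mathcal G$ be tree-free. For every $r$ there is an $R$ such that each $G\in\mathcal G$ has a random set $W$ whose clusters have diameter at most $R$, with $\mathbb P(B(v,r)\subseteq W)\ge1/2$ for all $v$.

*Proof:* We first show that from any $U\subseteq V$ one can delete at most $\theta|U|$ vertices so that the remaining components have diameter at most $2m(\theta)$. Take a set $T$ from Lemma 2 with $S=U$, delete its neighbors in $S\setminus T$, and set $T$ aside. Then repeat on what is left.

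By the minimax theorem, it suffices to find, for each probability vector $p$ on $V$, a set $W$ with clusters of diameter at most $R$ and $p\{v:B(v,r)\not\subseteq W\}\le1/2$. Put

$$
N=8(2\Delta)^r,\qquad q_i=\sum_vp_v(2\Delta)^{-\operatorname{dist}(i,v)}.
$$

Then $q(V)\le2$, and the level $\lfloor\log_{2\Delta}q_i\rfloor$ changes by at most one along an edge. Delete the vertices whose level lies in the residue class modulo $N$ of least $q$-mass. This removes mass at most $2/N$.

On each remaining component, $q$ varies by a factor of at most $(2\Delta)^N$. Apply the first paragraph to each component with $\theta=(2\Delta)^{-N}/N$. This removes further mass at most $2/N$, and leaves a set $W$ with $R=2m(\theta)$.

Each $v$ with $B(v,r)\not\subseteq W$ contributes at least $p_v(2\Delta)^{-r}$ to $q(V\setminus W)$. These vertices therefore have $p$-mass at most $4(2\Delta)^r/N=1/2$. ∎

**Theorem 3:** Let $\mathcal G$ be a class of networks of bounded degree, and consider (P) under Assumption 2.

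(a) In the smooth case, $\mathcal G$ is localizable if and only if it is tree-free.

(b) In the Lipschitz case, $\mathcal G$ is localizable if and only if it has subexponential growth.

When the condition holds, Algorithm 1 achieves this, and its output is within $\sigma$ of an $\varepsilon$-optimal point in every block. If $\mathcal G$ also has finite asymptotic dimension, there is a deterministic schedule with which all agents decide within a number of rounds independent of $G$.

*Proof:* Suppose that the condition holds. By Lemmas 3 and 4, the numbers $r_k=\sup_G\varrho_G(\varepsilon3^{-k},\sigma)$ are finite. In both cases $\mathcal G$ is tree-free, so we can draw the sets $W_k$ independently from Lemma 5 with $r=r_k$. The bounds $R_k$ do not depend on $G$, and

$$
\mathbb P(t_i>1+R_1+\dots+R_k)\le2^{-k}.
$$

All agents decide after finitely many stages with probability one, and Theorem 1 applies. The deterministic statement follows from Corollary 1.

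If the condition fails, Lemma 3 or Lemma 4 gives an $\eta$ for which $\varrho_G(\eta,0)$ or $\varrho_G(\eta,1/2)$, respectively, is unbounded. Apply Theorem 2 with $\varepsilon=\eta/3$, and with $\sigma=0$ or $\sigma=1/4$. ∎

### B. Application to the control problem

For problem (1), agent $i$ knows $Z_i$, $\phi_i$ and the coupling matrices of its edges. Localizability is understood as in Definition 2, for all tolerances $\varepsilon,\sigma\in(0,1)$.

**Theorem 4:** Let $\mathcal G$ have bounded degree, and consider (1) under Assumption 1.

(a) Computing an $(\varepsilon,\varepsilon)$-KKT point is localizable if and only if $\mathcal G$ is tree-free.

(b) Computing a point within $\sigma$, in every block, of an $(\varepsilon,0)$-KKT point is localizable if and only if $\mathcal G$ has subexponential growth.

When the condition holds, the KKT point can be chosen with cost at most $\phi^*+5\sqrt\Delta\,\varepsilon M$. If in addition $\mathcal G$ has finite asymptotic dimension, the algorithm is deterministic with a worst-case bound independent of $G$.

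*Proof:* *Sufficiency.* Let $\tau=\varepsilon$ in (a) and $\tau=0$ in (b). Put $x_i=(z_i,w_i)$ and $f_i=\phi_i$. Define $X_i$ by $z_i\in Z_i$ and $\|w_{ij}\|\le2$, so that its diameter is at most $D=5\sqrt\Delta$. With $\Lambda=L+2$, let

$$
H(t)=\min_y\Big\{\Lambda\|y\|+\frac{\Lambda}{2\tau}\|t-y\|^2\Big\}\quad(\tau>0),\qquad H(t)=\Lambda\|t\|\quad(\tau=0),
$$

and put $\psi_{ij}=H(w_{ij}-C_{ij}z_j)+H(w_{ji}-C_{ji}z_i)$.

The function $H$ is $\Lambda$-Lipschitz, and for $\tau>0$ its gradient is $(\Lambda/\tau)$-Lipschitz. After dividing the variables by $D$ and the objective by $4\Lambda D$, Assumption 2 holds with $\kappa=D/(2\tau)$. Apply Theorem 3 with tolerance $\varepsilon/(4\Lambda)$, and with $\sigma/D$ in case (b). In the original units, this computes an $\varepsilon$-optimal point $x$ in (a) and approximates one within $\sigma$ in (b).

Suppose that $\|w_{ij}-C_{ij}z_j\|=\tau+\delta$ with $\delta>0$. Moving $w_{ij}$ a distance $\delta$ towards $C_{ij}z_j$ lowers $\Phi$ by at least $(\Lambda-L)\delta>\varepsilon\delta$, contrary to (4). So the second condition in (2) holds, and the bounds $\|w_{ij}\|\le2$ are inactive. The sum rule applied to (4) then gives the first condition, with $\lambda_{ij}\in\partial H(w_{ij}-C_{ij}z_j)$. Since $H\ge0$ and $H(0)=0$, comparison with a solution of (1) gives the cost bound.

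*Necessity in (a).* Put $\varepsilon'=16\Delta^2\varepsilon$ and assume $\varepsilon'\le1$. Take $a$, $B$ and $c_{ij}$ from the proof of Theorem 2, with $\kappa=1$, $\sigma=0$ and tolerance $\varepsilon'$. Consider a bilinear system with horizon one, input $|u_i|\le a_i/2$, successor state $|y_i|\le1/2$ and signals $w_{ij}=u_j$. With $\gamma=1/(8\Delta)$, put

$$
F_i=y_i-u_i\Big(\zeta_i+\gamma\sum_{j\sim i}c_{ij}w_{ij}\Big),\qquad\phi_i=-y_i+2|F_i|,
$$

where $\zeta_i=0$ in $B$ and $\zeta_i=s/2$ outside. Assumption 1 holds.

At an $(\varepsilon,\varepsilon)$-KKT point, the bracket has absolute value at most $11/16$. Let $\mu_i$ be the subgradient of $2|\cdot|$ at $F_i$ that occurs in (2). If $y_i=\pm1/2$, then $\mu_i=\pm2$, and the residual in $y_i$ is at least $1$. So $y_i$ is interior and $|\mu_i-1|\le\varepsilon$. The residual in $w_{ij}$ then gives $|\lambda_{ij}-\gamma c_{ij}u_i|\le2\varepsilon$. Substituting into the residual in $u_i$, we get

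$$
\operatorname{dist}\Big(0,\ -\zeta_i-2\gamma\sum_{j\sim i}c_{ij}u_j+\mathcal N_{[-a_i/2,a_i/2]}(u_i)\Big)\le(2\Delta+2)\varepsilon\le4\Delta\varepsilon.
$$

Multiplying by $4\Delta$ shows that $u$ is $\varepsilon'$-stationary for (6) with $\zeta=2\Delta$. As in Theorem 2, some agent needs at least

$$
\varrho_G(48\Delta^2\varepsilon,0)\tag{10}
$$

rounds, where the radius is taken with $\kappa=1$. If $\mathcal G$ is not tree-free, Lemma 3 shows that this is unbounded for small $\varepsilon$.

*Necessity in (b).* Take an $\eta$-profile on $B=B(v,r)$ with $a_v=1$ from Lemma 4. Let $|u_i|\le a_i/2$ and $w_{ij}=u_j$. For $i\notin B$ let $\zeta_i=sa_i/2$. Put $\phi_i=0$ if $a_i=0$, and otherwise

$$
\phi_i=\frac12\sum_{j\sim i,\ a_j>0}\min\{a_i,a_j\}\Big|\frac{u_i}{a_i}-\frac{w_{ij}}{a_j}\Big|+\mathbf 1_{i\notin B}\,|u_i-\zeta_i|.
$$

This is the $\ell_1$-penalty of linear dynamics with horizon one and terminal state zero. Assumption 1 holds, and $u=sa/2$ has cost zero.

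Consider an $(\varepsilon,0)$-KKT point with cost $\phi$, and put $b_i=|u_i/a_i-s/2|$ on the support of $a$. Convexity and (2) give

$$
\phi\le\varepsilon(\Delta+1)\sum_ia_ib_i.
$$

For any $T\subseteq V$, inequality (5) applied to $T\cap B$ yields $\eta a(T)\le\operatorname{cut}_a(T)+(\Delta+1)a(T\setminus B)$. Integrating over the sets $T_t=\{i:b_i>t\}$, we obtain

$$
\phi\ge\int_0^\infty\big(\operatorname{cut}_a(T_t)+a(T_t\setminus B)\big)\,dt\ge\frac{\eta}{\Delta+1}\sum_ia_ib_i.
$$

If $\varepsilon<\eta/(\Delta+1)^2$, the two estimates force $u_v=s/2$. For $\sigma=1/4$, agent $v$ must therefore learn $s$, which takes more than $r$ rounds. Since $r$ is arbitrary, the problem is not localizable. ∎

In both lower bounds, the two instances differ only in the measured states of distant subsystems. Knowing the entire model offline does not help.

*Remark 2:* Step 1 can be made a finite search. Suppose that $\kappa<\infty$ and that $\Phi$ is $L'$-Lipschitz in each block. Run Algorithm 1 with $\sigma=0$ on finite $\delta$-nets of the sets $X_i$. Rounding a deviation to the nets and using (4) shows that no coalition gains more than $\varepsilon+L'\delta$ per member. For bounded block dimensions and a tree-free class of finite asymptotic dimension, the number of function evaluations per agent is then independent of $M$. It is exponential in the cluster size.

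## V. Examples

*Grids.* Consider sufficiently large grids of a fixed dimension $q\ge2$, and let $\varepsilon\to0$. The optimal number of rounds for an $(\varepsilon,\varepsilon)$-KKT point of (1) is

$$
\Theta\big(\varepsilon^{-1}\log(1/\varepsilon)\big).
$$

For the upper bound, color the cubes of side $r$ by the parities of their positions. This gives $2^q$ families and a linear control function. By (7) and (9), an $\eta$-profile on $B(v,r)$ with $a_v>0$ satisfies

$$
\eta/\kappa\le(1+\eta/\Delta)^{-r}(2r+3)^q.
$$

Hence $\varrho_G(\eta,0)=O(\eta^{-1}\log(\kappa/\eta))$. The reduction in Theorem 4 has $\kappa=O(1/\varepsilon)$, and Corollary 1 applies.

For the lower bound, let $n=\lfloor\log_2\ell\rfloor$ and work in a coordinate plane. For $0\le t\le n$, place the principal vertices of level $t$ at the points $(t\ell,\sum_{j=1}^t\pm2^{n-j})$. Join each to its children by a vertical segment followed by a horizontal one. This gives an $(n,2\ell)$-tree whose leaves are at distance at least $n\ell$ from the root. By (8), $\varrho_G(1/(4\ell),0)\ge n\ell$. Now use (10) with $\ell$ of order $1/\varepsilon$.

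*Binary trees.* On the complete binary tree of depth $n$, (8) gives $\varrho_G(1/2,0)\ge n$. For small fixed $\varepsilon$, every method thus needs $\Omega(\log M)$ rounds, although the network is planar and has degree three.

*A class that separates the two criteria.* In each complete binary tree, replace the edges entering level $t$ by paths of length $1+\nu(t)$, where $2^{\nu(t)}$ is the largest power of two dividing $t$. Level $n$ is within distance $2n$ of the root, so the growth is exponential.

The class is nevertheless tree-free. The $2^n-2$ vertices of degree three of an $(n,\ell)$-subtree are principal vertices of the host, linked by paths of length at most $2\ell$. Such a path cannot traverse a subdivided edge entering a level divisible by $4^\ell$. These vertices therefore lie in a piece whose size is bounded in terms of $\ell$, which bounds $n$.

By Theorem 4, on these networks every fixed positive tolerance in (2) can be met deterministically in a bounded number of rounds. Approximating a KKT point with exact coupling is not localizable.

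## VI. Conclusion

For bounded degree, uniformly bounded data and unrestricted local computation, the graph alone determines whether a nonconvex network problem can be solved at every agent in size-independent time. Deep binary trees are the only obstruction for smooth couplings, and exponential growth is the only obstruction for Lipschitz couplings. On networks that exclude a fixed minor, three stages of cluster minimization are optimal up to constants in the rounds and the tolerances.

For classes of infinite asymptotic dimension, we have proved a uniform tail bound on each decision time, but no deterministic worst-case bound. Whether one exists for every localizable class remains open.

## References

[1] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela, "Distributed algorithms for potential problems," arXiv:2507.12038.

[2] I. Benjamini and O. Schramm, "Every graph with a positive Cheeger constant contains a tree with a positive Cheeger constant," *Geom. Funct. Anal.*, vol. 7, pp. 403–419, 1997.

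[3] M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, and A. Scott, "Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces," *J. Eur. Math. Soc.*, 2024, arXiv:2012.02435.

[4] M. Bonamy, A. Das, C. Gavoille, T. Picavet, J. Suomela, and A. Wesolek, "Meta-theorems for cuttable distributed problems," arXiv:2605.19157.

[5] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions," *Trans. Amer. Math. Soc.*, vol. 303, pp. 517–527, 1987.

[6] T. Ceccherini-Silberstein, R. I. Grigorchuk, and P. de la Harpe, "Amenability and paradoxical decompositions for pseudogroups and for discrete metric spaces," arXiv:1603.04212.

[7] Y.-J. Chang, T. Kopelowitz, and S. Pettie, "An exponential separation between randomized and deterministic complexity in the LOCAL model," *SIAM J. Comput.*, vol. 48, pp. 122–143, 2019.

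[8] C. T. Conley and O. Tamuz, "Unfriendly colorings of graphs with finite average degree," arXiv:1903.05268.

[9] K. Ding, M. Maros, and G. Scutari, "A new decomposition paradigm for graph-structured nonlinear programs via message passing," arXiv:2512.24676.

[10] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, pp. 324–353, 1974.

[11] G. Elek, "Uniform local amenability implies Property A," *Proc. Amer. Math. Soc.*, vol. 149, 2021.

[12] J. Kellerhals, N. Monod, and M. Rørdam, "Non-supramenable groups acting on locally compact spaces," *Doc. Math.*, vol. 18, pp. 1597–1626, 2013.

[13] C.-H. Liu, "Assouad–Nagata dimension of minor-closed metrics," arXiv:2308.12273.

[14] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," *IEEE Trans. Automatic Control*, vol. 67, 2022.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

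[16] M. Romero, M. Wrochna, and S. Živný, "Pliability and approximating Max-CSPs," *J. ACM*, vol. 70, 2023.

[17] S. Schmid and J. Suomela, "Exploiting locality in distributed SDN control," *Proc. ACM HotSDN*, 2013.

[18] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022, arXiv:2101.03067.

[19] G. Stomberg, M. Raetsch, A. Engelmann, and T. Faulwasser, "Large problems are not necessarily hard: A case study on distributed NMPC paying off," arXiv:2411.05627.

[20] Q. Tran Dinh, I. Necoara, and M. Diehl, "A dual decomposition algorithm for separable nonconvex optimization using the penalty function framework," *Proc. 52nd IEEE Conference on Decision and Control*, 2013.
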